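# Diversity of diffusion models under the manifold hypothesis: the exact cost of a relative score error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the manifold hypothesis the score of a diffusion model blows up at small noise, so it is natural to measure its error in relative terms. A small relative error is known to yield samples that lie on the data manifold and are close to the target in Wasserstein distance. Neither property prevents the model from copying a finite data set. In this paper we determine how much diversity a relative error $\mathtt M$ guarantees on a $p$-dimensional manifold in $\mathbb R^d$. For the backward SDE and $\mathtt M<1/2$, the generated distribution has dimension at least $p-\frac12(1-\sqrt{1-4\mathtt M^2})(d-p)$. For mean-square errors this is sharp on every manifold, and for pointwise errors it is sharp up to $o(d)$. With the best amount of Langevin correction, the worst-case dimension under mean-square errors is exactly $(p-\mathtt M^2d)_+/(1-\mathtt M^2)$. If $\mathtt M^2>p/d$, every sampler in this family can output an empirical measure.

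## 1 Introduction

Diffusion models generate data by reversing a noising process with the help of an estimated score (Song et al., 2021). When the target lives on a low-dimensional set, the score is singular at the end of the backward process, and its error should be allowed to be singular too. De Bortoli (2022) proved Wasserstein convergence under such an assumption. He justified it by showing that it follows from a bound on the *relative* error of the score (Appendix F.1 there). He also treated mean-square errors measured along the sampler itself (Appendix I there). Recently, Alieva et al. (2026) showed that a fixed relative error suffices for the samples to land exactly on the manifold.

These results do not say how the samples are spread on the manifold. An empirical measure has the right support and a small Wasserstein error, yet it produces nothing new. De Bortoli (2022, Section 3.2) points this out and leaves diversity open, as he does predictor-corrector schemes.

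In this work we find the best diversity guarantee that a relative error allows. The number of dimensions that can be lost is proportional to the *codimension* of the data, and we compute the constant for every corrector strength. We give matching examples on every manifold. We also identify the optimal sampler in this family, which injects strictly more noise than the backward SDE.

Section 2 describes the samplers. Section 3 states the results and compares them with earlier work. Section 4 proves the lower bounds, and Section 5 concludes. The examples are built in the appendices.

## 2 Diffusion models and notions of diversity

Let $\pi$ be a probability measure on $\mathbb R^d$ with compact support $\mathcal M$, and let $\rho_v$ be the density of $\pi*\mathrm N(0,v\,\mathrm{Id})$. Let $\pi_{v,y}(\mathrm dx)\propto \exp[-|x-y|^2/(2v)]\,\pi(\mathrm dx)$ be the posterior. Then
$$
v\nabla\log\rho_v(y)=\mathrm{mean}(\pi_{v,y})-y,\qquad v\nabla^2\log\rho_v(y)=-\mathrm{Id}+\mathrm{Cov}(\pi_{v,y})/v. \tag{1}
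$$
In particular, the score is Lipschitz for $v$ bounded away from $0$. We will also use
$$
\Delta\log\rho_v\ge-\frac dv,\qquad \log\rho_v(y)\le-\frac d2\log v-\frac{\mathrm{dist}(y,\mathcal M)^2}{2v}. \tag{2}
$$

Given $T>0$, $\lambda\geq0$ and a score estimate $s$, we consider
$$
\mathrm dY_t=c\,s(T-t,Y_t)\,\mathrm dt+\sqrt\lambda\,\mathrm dB_t,\qquad c=\frac{1+\lambda}2,\qquad t\in[0,T). \tag{3}
$$
We write $v=T-t$ throughout. If $s$ is exact and $Y_0\sim\rho_T$, then $Y_t\sim\rho_v$, even when $\lambda$ depends on $v$.

The choice $\lambda=0$ is the probability flow ODE, $\lambda=1$ is the backward SDE, and $\lambda>1$ adds a continuous Langevin corrector. The Ornstein–Uhlenbeck model of De Bortoli (2022), whose marginals are those of $m_tX+\sigma_tZ$, becomes (3) with $\lambda=1$ after dividing by $m_t$ and setting $v=\sigma_t^2/m_t^2$. This change of variables preserves relative errors.

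We always assume that $Y_0$ has a bounded density and a finite second moment. We also assume that $s$ is Borel, with linear growth in $y$ uniformly for $v$ bounded away from $0$. For constant $\lambda>0$, equation (3) then has a unique weak solution. When $Y_T=\lim_{t\to T}Y_t$ exists, its law $\hat\pi$ is the *generated distribution*.

We measure the diversity of a distribution $\nu$ in three ways. The first is $\mathrm{atom}(\nu)$, the total mass of its atoms. It bounds the probability of copying a point from any given finite data set. The other two are the lower information dimension and the lower local dimension,
$$
\dim_I\nu=\liminf_{n\to\infty}\frac{H_n(\nu)}{n\log2},\qquad \dim(\nu,x)=\liminf_{r\to0}\frac{\log\nu(B(x,r))}{\log r}.
$$
Here $H_n(\nu)$ is the entropy of $\nu$ on the dyadic cubes of side $2^{-n}$. If $\dim(\nu,x)\ge D$ for $\nu$-almost every $x$, then $\nu$ gives no mass to sets of Hausdorff dimension less than $D$ (Falconer, 1997, Chapter 10).

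## 3 Main results

We begin with the assumptions. The first concerns the target.

**A1.** $\mathcal M$ is a compact $\mathrm C^2$ submanifold without boundary, of dimension $1\le p<d$, and $\pi$ has a continuous positive density on $\mathcal M$.

We write $k=d-p$ for the codimension. The next two assumptions concern the score, and involve a constant $\mathtt M\in(0,1)$.

**A2.** For every $t\in[0,T)$, $\ \mathbb E|s(v,Y_t)-\nabla\log\rho_v(Y_t)|^2\le\mathtt M^2\,\mathbb E|\nabla\log\rho_v(Y_t)|^2$.

**A3.** For every $v\in(0,T]$ and $y\in\mathbb R^d$, $\ |s(v,y)-\nabla\log\rho_v(y)|\le\mathtt M\,|\nabla\log\rho_v(y)|$.

Assumption A3 is the relative condition of De Bortoli (2022) and Alieva et al. (2026), and it implies A2. In turn, A2 implies the continuous-time form of the mean-square bound in De Bortoli (2022, Appendix I), with $\mathtt M$ multiplied by a constant depending on $\mathcal M$.

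### 3.1 Dimension bounds

For $\mathtt M<\lambda/(1+\lambda)$, define
$$
\kappa=\kappa(\lambda,\mathtt M)=\tfrac12\Big(\lambda-\sqrt{\lambda^2-(1+\lambda)^2\mathtt M^2}\Big).
$$
This is the smaller root of $\kappa(\lambda-\kappa)=c^2\mathtt M^2$.

**Theorem 1.** *Assume A1 and A2, with $\lambda>0$ constant and $\mathtt M<\lambda/(1+\lambda)$. Then $Y_T$ exists and belongs to $\mathcal M$ almost surely, and*
$$
\dim_I\hat\pi\ge p-\kappa(d-p),\qquad \mathrm{atom}(\hat\pi)\le\kappa\,\frac{d-p}p .
$$
*If A3 holds, then moreover $\dim(\hat\pi,x)\ge p-\kappa(d-p)$ for $\hat\pi$-almost every $x$.*

The proof is in Section 4. It compares the sampler with an auxiliary diffusion whose drift is a multiple of the true score, and computes the volume contraction of that diffusion from its tangent process. For the right multiple, the cost of the comparison is absorbed by the increment of $\log\rho_v(Y_t)$.

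The same argument applies without any regularity of the target.

**Proposition 2.** *Let $\pi$ be any compactly supported distribution. Assume A3, with $\lambda>0$ constant and $\mathtt M<\lambda/(1+\lambda)$. Then $Y_T\in\mathcal M$ almost surely, and for $\hat\pi$-almost every $x$,*
$$
\dim(\hat\pi,x)\ge(1-\kappa/\lambda)\dim(\pi,x)-\kappa d .
$$

### 3.2 Sharpness and empirical measures

In this subsection $Y_0\sim\rho_T$, so the score is the only source of error. Let $(\pi^N)$ be finitely supported distributions on $\mathcal M$ that converge weakly to $\pi$. The main example is the sequence of empirical measures of an i.i.d. sample.

**Theorem 3.** *Assume A1 and let $\theta\in[0,1]$. Suppose that one of the following holds:*

*(a) $\lambda>0$ is constant, $\mathtt M<\lambda/(1+\lambda)$ and $\theta<\kappa(d-p)/p$;*

*(b) $\lambda>0$ is constant and $\mathtt M>\lambda/(1+\lambda)$;*

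*(c) $\lambda$ is any bounded nonnegative Borel function of $v$, and $\theta<\frac{\mathtt M^2}{1-\mathtt M^2}\cdot\frac{d-p}p$.*

*Then for every large $N$ there is an estimate $s$, smooth in $y$ and satisfying A2, for which*
$$
\hat\pi=(1-\theta)\pi+\theta\pi^N .
$$

The proof is in Appendix B. The error in A2 is measured against the score of the *population* distribution $\pi$. The output has atomic mass $\theta$ and information dimension $(1-\theta)p$, while $\mathbf W_1(\hat\pi,\pi)\to0$ as $N\to\infty$.

Hence, in the setting of Theorem 1, the worst case under A2 is exactly $(p-\kappa k)_+$ for the dimension and $\min(1,\kappa k/p)$ for the atomic mass. We can now optimize over the sampler.

**Corollary 4.** *Assume A1. Let $\lambda$ range over bounded nonnegative Borel schedules. Let $s$ range over the estimates for which (3) is well posed, A2 holds and $Y_T$ exists. Then*
$$
\max_\lambda\inf_s\dim_I\hat\pi=\frac{(p-\mathtt M^2d)_+}{1-\mathtt M^2},\qquad
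\min_\lambda\sup_s\mathrm{atom}(\hat\pi)=\min\Big(1,\frac{\mathtt M^2(d-p)}{(1-\mathtt M^2)p}\Big).
$$
*Both values are attained by the constant schedule $\lambda^\star=(1+\mathtt M^2)/(1-\mathtt M^2)$.*

*Proof.* We have $\lambda^\star/(1+\lambda^\star)=(1+\mathtt M^2)/2>\mathtt M$ and $\kappa(\lambda^\star,\mathtt M)=\mathtt M^2/(1-\mathtt M^2)$. Apply Theorem 1 to $\lambda^\star$, and Theorem 3(c) to an arbitrary schedule. ∎

The threshold for complete memorization is therefore $\mathtt M=\sqrt{p/d}$. For scale, Pope et al. (2021) estimate $p\le43$ for ImageNet, where $d=150528$. With these values the threshold is below $2\%$.

The constant $\kappa$ is also the right one under the stronger assumption A3.

**Theorem 5.** *Let $\lambda>0$, $\mathtt M<\lambda/(1+\lambda)$ and $\eta\in(0,1)$. There is $C=C(\lambda,\mathtt M,\eta)$ with the following property. For every $\pi$ satisfying A1, there are a continuous $s$ satisfying A3 and a Borel set $E$ such that $\mathbf W_1(\hat\pi,\pi)\le\eta$, $\hat\pi(E)\ge1-\eta$ and*
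$$
\dim_HE\le\big(p-\lfloor(1-\eta)\kappa k\rfloor\big)_++Cd^2e^{-k/C}.
$$

The proof is in Appendix C. Fix $\lambda$ and $\mathtt M$. By Theorems 1 and 5, the infimum of the Hausdorff dimensions of the sets that $\hat\pi$ can charge under A3 is $(p-\kappa k)_++o(d)$, uniformly over targets. (When $k=O(\log d)$, take $E=\mathcal M$.) If $p\le(1-\eta)\kappa k$, this dimension is exponentially small in $d$.

### 3.3 Related works

The bound of De Bortoli (2022) is exponential in the inverse stopping time. Chen et al. (2023) and Lee et al. (2023) obtained polynomial bounds. For singular targets, these works compare the output with $\pi$ in weak metrics, which do not separate $\pi$ from $\pi^N$. Pidstrigach (2022) shows that $\hat\pi$ is equivalent to $\pi$ under an integrability condition on the error, which a fixed relative error need not satisfy. Li et al. (2025) show that recovering the density requires much more accuracy than recovering the support.

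The closest work is Alieva et al. (2026). Under A3, for $\lambda\ge1$ and the same range $\mathtt M<\lambda/(1+\lambda)$, they prove that $Y_t$ approaches a $\mathrm C^2$ manifold at rate $\sqrt{v\log(1/v)}$. The idea of controlling the sampler through a power of $\rho_v(Y_t)$ and the Laplacian bound in (2) is theirs. Their results concern the support of $\hat\pi$. We know of no earlier bound on its dimension or its atoms in this regime.

The order $\sqrt{p/d}$ can be guessed, because at small noise the scores of $\pi$ and $\pi^N$ differ mainly in tangential directions. George and Macris (2026) make a related observation for random feature models. This guess gives a loss of $\mathtt M^2k$ dimensions, which is less than the true worst case for every sampler in (3). The effect of $\lambda$ on Kullback–Leibler errors is studied by Cao et al. (2023) and Schaeffer et al. (2025).

Our change of measure is related to the Feynman–Kac and Girsanov argument of Huang et al. (2021). Appendix B uses Markovian projection (Gyöngy, 1986; Brunick and Shreve, 2013).

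## 4 Proof of Theorem 1

In this section $\lambda>0$ is constant and $\mathtt M<\lambda/(1+\lambda)$. Assumption A1 is needed only in Section 4.3. Along the trajectory we write
$$
\ell_t=\log\rho_v(Y_t),\quad g_t=\nabla\log\rho_v(Y_t),\quad \Delta\ell_t=\Delta\log\rho_v(Y_t),\quad e_t=s(v,Y_t)-g_t .
$$
We set $N_t=c\lambda^{-1/2}\int_0^te_u\cdot\mathrm dB_u$, and we let $q_0$ be the density of $Y_0$.

### 4.1 A change of measure

**Proposition 6.** *For $a\in[0,1]$ and $t<T$, let*
$$
\Phi_t=-(1-a)(\ell_t-\ell_0)+ac\int_0^t\Delta\ell_u\,\mathrm du+\frac\lambda2a(1-a)\int_0^t|g_u|^2\,\mathrm du-N_t-\frac12\langle N\rangle_t .
$$
*Then $\mathbb E[f(Y_t)\exp\Phi_t]\le\|q_0\|_\infty\int f$ for every Borel $f\ge0$.*

*Proof.* Put $b=c-\lambda(1-a)$ and consider the flow
$$
\mathrm d\varphi_u=b\,\nabla\log\rho_{T-u}(\varphi_u)\,\mathrm du+\sqrt\lambda\,\mathrm dB_u,\qquad\varphi_0=y .
$$
The noise is additive, and the drift is smooth and Lipschitz on $[0,t]$. So $y\mapsto\varphi_t(y)$ is a diffeomorphism. By Liouville's formula, its Jacobian determinant is
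$$
J(y)=\exp\Big[b\int_0^t\Delta\log\rho_{T-u}(\varphi_u(y))\,\mathrm du\Big].
$$
For each Brownian path, therefore, $\int f(\varphi_t(y))J(y)q_0(y)\,\mathrm dy\le\|q_0\|_\infty\int f$.

The drift of $Y$ exceeds that of the flow by $h=\lambda(1-a)g+ce$. Both drifts have linear growth, so Girsanov's theorem gives
$$
\mathbb E\Big[f(Y_t)\exp\Big(b\int_0^t\Delta\ell-\frac1{\sqrt\lambda}\int_0^th\cdot\mathrm dB-\frac1{2\lambda}\int_0^t|h|^2\Big)\Big]\le\|q_0\|_\infty\int f. \tag{4}
$$
Since $\partial_v\rho_v=\Delta\rho_v/2$, Itô's formula gives
$$
\mathrm d\ell=\Big(\frac{\lambda-1}2\Delta\ell+\frac\lambda2|g|^2+c\,e\cdot g\Big)\mathrm dt+\sqrt\lambda\,g\cdot\mathrm dB .
$$
Expanding $h$ and using this identity, we obtain
$$
-\frac{h\cdot\mathrm dB}{\sqrt\lambda}-\frac{|h|^2}{2\lambda}\mathrm dt
=-(1-a)\,\mathrm d\ell+\frac{1-a}2\Big((\lambda-1)\Delta\ell+\lambda a|g|^2\Big)\mathrm dt-\mathrm dN-\frac12\mathrm d\langle N\rangle .
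$$
Finally $b+(1-a)(\lambda-1)/2=ac$, so the exponent in (4) equals $\Phi_t$. ∎

Let $a_\star=\kappa/\lambda<1/2$, so that $c^2\mathtt M^2/\lambda=\lambda a_\star(1-a_\star)$. Fix $a\in(a_\star,1/2)$ and set
$$
\delta=\frac\lambda4\big(a(1-a)-a_\star(1-a_\star)\big)>0,\qquad v_n=4^{-n}T,\qquad t_n=T-v_n .
$$

**Lemma 7.** *Let $f_n\ge0$ satisfy $\sup_n\int f_n<\infty$, and put*
$$
\Xi_n=\log f_n(Y_{t_n})-(1-a)\ell_{t_n}+ac\int_0^{t_n}\Delta\ell+\delta\int_0^{t_n}|g|^2 .
$$
*Under A2, if each $\log f_n(Y_{t_n})$ is integrable, then $\mathbb E\,\Xi_n\le C$, with $C$ independent of $n$ and $s$. Under A3, almost surely $\Xi_n\le2\log n+O(1)$.*

*Proof.* Assumption A2 gives $\mathbb E\langle N\rangle_t\le\lambda a_\star(1-a_\star)\,\mathbb E\int_0^t|g|^2$. Also $\mathbb EN_t=0$ and $\mathbb E|\ell_0|<\infty$. The first claim follows from Proposition 6 and Jensen's inequality.

Under A3, the same bound on $\langle N\rangle_t$ holds pathwise. For every $\epsilon>0$, the positive supermartingale $\exp(2\epsilon N-2\epsilon^2\langle N\rangle)$ has bounded paths. Taking $\epsilon$ small gives $N_t\le\delta\int_0^t|g|^2+O(1)$. By Proposition 6, Markov's inequality and the Borel–Cantelli lemma, $\log f_n(Y_{t_n})+\Phi_{t_n}\le2\log n$ for all large $n$. These three bounds give the second claim. ∎

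### 4.2 Control of the trajectories

**Proposition 8.** *Under A2, $Y_T$ exists and lies in $\mathcal M$ almost surely. For $n\ge1$,*
$$
\mathbb E|Y_T-Y_{t_n}|^2\le Cn4^{-n}, \tag{5}
$$
*with $C$ independent of $s$. Under A3, almost surely as $t\to T$,*
$$
\int_0^t|g|^2\le C(\lambda,\mathtt M)\,d\log(T/v)+O(1),\qquad|Y_T-Y_t|=O\big(\sqrt{v\log(1/v)}\big). \tag{6}
$$

*Proof.* Take $f_n=\rho_{v_n}^{1/2}$. The densities $\rho_{v_n}$ have uniformly bounded moments of order $d+1$, so $\sup_n\int f_n<\infty$ by Cauchy–Schwarz. By (2),
$$
\Big(\frac12-a\Big)\frac{\mathrm{dist}(Y_{t_n},\mathcal M)^2}{2v_n}+\delta\int_0^{t_n}|g|^2\le\Xi_n+C(\lambda)\,dn+O(1). \tag{7}
$$
Under A2, both terms on the left therefore have expectation $O(n)$, and so does $\int_0^{t_n}|s|^2$. Applying the Cauchy–Schwarz and Doob inequalities to (3) yields
$$
\mathbb E\sup_{t\in[t_n,t_{n+1}]}|Y_t-Y_{t_n}|^2\le Cnv_n .
$$
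Summing the square roots proves almost sure convergence and (5). The distance term in (7) shows that $Y_T\in\mathcal M$.

Under A3, (7) and Lemma 7 give the first bound in (6). The second follows by the same summation for the drift, together with the law of the iterated logarithm for $B_T-B_t$. ∎

### 4.3 Control of the dimension and conclusion

Put $L_n=n\log2$ and $r_n=n2^{-n}$, and assume A1. Since $Y_t\to Y_T\in\mathcal M$, Lemma A.1 in the appendix gives
$$
\ell_{t_n}\le kL_n+C,\qquad-\int_0^{t_n}\Delta\ell\le2kL_n+o(n)\quad\text{almost surely}. \tag{8}
$$
By (2), we always have $-\int_0^{t_n}\Delta\ell\le2dL_n$. So the second bound also holds in expectation, by Fatou's lemma. Since $1-a+2ac=1+\lambda a$, Lemma 7 yields
$$
\log f_n(Y_{t_n})\le(1+\lambda a)kL_n+o(n). \tag{9}
$$
This holds in expectation under A2, and almost surely under A3.

*Information dimension.* Let $Q$ range over the dyadic cubes of side $2^{-n}$, with centers $x_Q$, and take
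$$
f_n(y)=r_n^{-d}\sum_Q\hat\pi(Q)\exp(-|y-x_Q|/r_n).
$$
Keeping only the cube that contains $Y_T$ and using (5), we get
$$
\mathbb E\log f_n(Y_{t_n})\ge dL_n-H_n(\hat\pi)-o(n).
$$
With (9), this gives $\dim_I\hat\pi\ge p-\lambda ak$. Now let $a\downarrow\kappa/\lambda$.

*Atoms.* The manifold meets $O(2^{np})$ cubes. For any finite set $F$, it follows that $H_n(\hat\pi)\le(1-\hat\pi(F))pL_n+O(1)$. Comparing with the previous bound gives $\hat\pi(F)\le\kappa k/p$.

*Local dimension.* Assume A3 and take $f_n(y)=r_n^{-d}\hat\pi(B(y,2r_n))$. By (6), $|Y_T-Y_{t_n}|\le r_n$ for all large $n$. Hence (9) gives, almost surely,
$$
\log\hat\pi(B(Y_T,r_n))\le-(p-\lambda ak)L_n+o(n).
$$
Since $\log r_n\sim-L_n$, we obtain $\dim(\hat\pi,Y_T)\ge p-\lambda ak$. Letting $a\downarrow\kappa/\lambda$ along a sequence completes the proof of Theorem 1. ∎

*Proof of Proposition 2.* For all large $n$,
$$
\rho_{v_n}(Y_{t_n})\le v_n^{-d/2}\big[\pi(B(Y_T,2r_n))+e^{-n^2/(2T)}\big].
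$$
So $\ell_{t_n}\le(d-q)L_n+o(n)$ for every finite $q\le\dim(\pi,Y_T)$. Use this bound and $-\int_0^{t_n}\Delta\ell\le2dL_n$ in place of (8). The last step above then gives $\dim(\hat\pi,Y_T)\ge(1-a)q-\lambda ad$. Let $a\downarrow\kappa/\lambda$. ∎

## 5 Conclusion

A relative score error $\mathtt M$ can remove $\kappa(\lambda,\mathtt M)(d-p)$ dimensions from the generated distribution, and no more. A constant relative accuracy is enough to find the manifold, but ruling out complete memorization requires accuracy $\sqrt{p/d}$. Above this threshold, a Wasserstein guarantee under A2 cannot be upgraded to a diversity guarantee, whatever the corrector strength.

Our results concern the continuous-time samplers (3) without early stopping, and the examples are worst cases rather than trained networks. We have not determined the exact worst case under A3 in a fixed dimension. Theorem 1 also leaves out the borderline value $\mathtt M=\lambda/(1+\lambda)$.

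## A The score near the manifold

We assume A1 in all three appendices. Let $P_x$ and $Q_x$ be the orthogonal projections onto the tangent and normal spaces at $x\in\mathcal M$. Near $\mathcal M$, the nearest-point projection is $\mathrm C^1$. The map $\mathbf n(y)=y-\mathrm{proj}(y)$ satisfies $\nabla|\mathbf n|^2=2\mathbf n$, and $\nabla\mathbf n(x)=Q_x$ for $x\in\mathcal M$.

We use Laplace's method in the following form. Let $x_n\to x$ in $\mathcal M$ and $\epsilon_n\to0$. Let $\mu_n$ be the image of $\epsilon_n^{-p}\pi$ under $z\mapsto(z-x_n)/\epsilon_n$. Writing $\mathcal M$ locally as a graph shows that $\mu_n(B(0,R))\le CR^p$, and that $\mu_n$ converges vaguely to a positive multiple $\mu$ of Lebesgue measure on the tangent space at $x$. Consequently,
$$
\int F_n\,\mathrm d\mu_n\to\int F\,\mathrm d\mu \tag{10}
$$
whenever $F$ is continuous, $F_n-F\to0$ uniformly on bounded parts of $\mathrm{supp}\,\mu_n$, and $|F_n(u)|\le Ce^{-|u|^2/C}$.

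The following expansions are standard.

**Lemma A.1.** *We have $\sup_y\rho_v(y)\le Cv^{-k/2}$. Uniformly as $v+\mathrm{dist}(y,\mathcal M)\to0$,*
$$
v\nabla\log\rho_v(y)=-\mathbf n(y)+o(\sqrt v),\qquad v\Delta\log\rho_v(y)=-k+o(1).
$$
*Moreover, $v|\nabla\log\rho_v(y)|\le C(\mathrm{dist}(y,\mathcal M)+\sqrt v)$ for all $v$ and $y$.*

*Proof.* The first bound follows from $\pi(B(y,r))\le Cr^p$.

By compactness, it suffices to prove the expansions along sequences $(y_n,\epsilon_n^2)\to(x,0)$ with $x\in\mathcal M$. Let $x_n=\mathrm{proj}(y_n)$. For $z\in\mathcal M$ we have $|Q_{x_n}(z-x_n)|\le C|z-x_n|^2$. Hence, uniformly in $z$,
$$
|z-y_n|^2-|x_n-y_n|^2=(1+o(1))|z-x_n|^2 .
$$
By (10), the law of $(z-x_n)/\epsilon_n$ under $\pi_{\epsilon_n^2,y_n}$ converges to $\mathrm N(0,P_x)$, together with its moments. The expansions now follow from (1).

They imply the last bound when $v+\mathrm{dist}(y,\mathcal M)$ is small. Otherwise, use $v|\nabla\log\rho_v(y)|\le\mathrm{dist}(y,\mathcal M)+\mathrm{diam}(\mathcal M)$. ∎

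## B Proof of Theorem 3

The estimate spends part of its error on weakening the pull towards $\mathcal M$. This keeps the sampler where the true score, and hence the allowed error, is larger. The rest of the error steers the sampler along $\mathcal M$.

### B.1 Construction

Fix $\alpha\in(0,1)$, $\beta>0$ and a small $\bar v>0$. Let $(\alpha_v,\beta_v)=(1,1)$ for $v>\bar v$, and $(\alpha_v,\beta_v)=(\alpha,\beta)$ for $v\le\bar v$. For a distribution $\nu$ on $\mathcal M$, draw $X\sim\nu$ and solve
$$
\mathrm d\tilde Y_t=-\frac cv(\beta_vP_X+\alpha_vQ_X)(\tilde Y_t-X)\,\mathrm dt+\sqrt\lambda\,\mathrm dB_t,\qquad\tilde Y_0\sim\mathrm N(X,T\,\mathrm{Id}).
$$
At each time we can write $\tilde Y_t=X+\sqrt{\xi_v}P_XZ+\sqrt{\zeta_v}Q_XZ$, where $Z$ is standard Gaussian and independent of $X$. The variances equal $v$ for $v\ge\bar v$. Below $\bar v$ they solve
$$
\partial_v\xi_v=2c\beta\,\xi_v/v-\lambda,\qquad\partial_v\zeta_v=2c\alpha\,\zeta_v/v-\lambda .
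$$
Since $\alpha<1$, we have $\zeta_v\ge v$. Define
$$
s_\nu(v,y)=-\frac1v\,\mathbb E\big[(\beta_vP_X+\alpha_vQ_X)(y-X)\,\big|\,\tilde Y_t=y\big].
$$
This field is smooth in $y$. It is locally Lipschitz with linear growth, uniformly for $v$ bounded away from $0$.

We use the mimicking theorem of Brunick and Shreve (2013, Corollary 3.7). It states that an Itô process with integrable drift and diffusion matrix has the same one-time marginals as a weak solution of the SDE whose coefficients are their conditional expectations given the current position. By pathwise uniqueness, the solution of (3) with $s=s_\nu$ thus has the marginals of $\tilde Y$.

### B.2 Choice of parameters

We choose $\alpha$ and $\beta$ so that three conditions hold:

1. $\zeta_v\le C\bar v(v/\bar v)^\omega$ for $v\le\bar v$, with $C,\omega>0$ independent of $\bar v$.
2. $\xi_v/\zeta_v$ stays in a compact subset of $(0,\infty)$ independent of $\bar v$, and has a limit $\varrho$ as $v\to0$.
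3. The limit satisfies
$$
(1-\alpha)^2+\theta\beta^2\varrho\,p/k<\mathtt M^2. \tag{11}
$$

In cases (a) and (b), take $\beta=1/c$ and $\alpha=1-u/c$ with $u\in(0,\lambda/2)$. Put $w=\lambda/(\lambda-2u)$. For $v\le\bar v$,
$$
\xi_v/v=\lambda+(1-\lambda)v/\bar v,\qquad\zeta_v/v=w+(1-w)(v/\bar v)^{\lambda-2u}.
$$
Conditions 1 and 2 hold with $\varrho=\lambda-2u$, and (11) becomes
$$
u^2+\theta(\lambda-2u)p/k<c^2\mathtt M^2 .
$$
In case (a), take $u=\kappa$. The inequality then reduces to $\theta p/k<\kappa$. In case (b) we have $c^2\mathtt M^2>\lambda^2/4$, so any $u$ close enough to $\lambda/2$ works.

In case (c), take $\alpha=\beta=1-\mathtt M^2$, so that $\xi_v=\zeta_v$. Since $2c\ge1$, variation of constants gives
$$
\zeta_v\le\bar v(v/\bar v)^\alpha+\|\lambda\|_\infty\int_v^{\bar v}(v/u)^\alpha\,\mathrm du\le C\bar v(v/\bar v)^\alpha .
$$
Condition (11) reads $\mathtt M^4+\theta(1-\mathtt M^2)^2p/k<\mathtt M^2$, which is the hypothesis.

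In all cases $\mathbb E|s_\nu(v,Y_t)|\le C\sqrt{\zeta_v}/v$ is integrable in $v$. So $Y_T$ exists, and its law is $\nu$. It remains to verify A2.

### B.3 Control of the relative error

Write $g=\nabla\log\rho_v$. In the next two estimates, $\zeta_v\to0$ while $v\le\zeta_v$ and $\xi_v/\zeta_v$ stays in a fixed compact set.

First, uniformly over the value of $X$,
$$
v\,g(\tilde Y_t)/\sqrt{\zeta_v}+Q_XZ\to0\quad\text{in }\mathrm L^2. \tag{12}
$$
Indeed, $\mathbf n(\tilde Y_t)=\sqrt{\zeta_v}\,(Q_XZ+o(1))$ for fixed $Z$, uniformly in $X$. Lemma A.1 then gives both convergence and domination by $C(1+|Z|)$.

Second, when $X\sim\pi$,
$$
\mathbb E[P_XZ\mid\tilde Y_t]\to0\quad\text{in }\mathrm L^2. \tag{13}
$$
To see this, pass to a subsequence along which $\xi_v/\zeta_v\to\varrho'$. Consider an observation $y=x+\sqrt{\zeta_v}\,z_v$ with $x\in\mathcal M$ and $z_v\to z$. The likelihood of a point $x'=x+\sqrt{\zeta_v}\,u\in\mathcal M$ is proportional to
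$$
\exp\Big[-\frac{\zeta_v}{2\xi_v}|P_{x'}(z_v-u)|^2-\frac12|Q_{x'}(z_v-u)|^2\Big].
$$
By (10), the posterior of $u$ converges to $\mathrm N(P_xz,\varrho'P_x)$, and the posterior mean of $P_{x'}(z_v-u)$ tends to $0$. This gives convergence in (13) for each fixed $(X,Z)$. The fourth moments are bounded by $\mathbb E|Z|^4$, so convergence holds in $\mathrm L^2$.

Put $\mathcal E_v(\nu)=(v^2/\zeta_v)\,\mathbb E|s_\nu-g|^2$ and $\mathcal G_v(\nu)=(v^2/\zeta_v)\,\mathbb E|g|^2$, with both fields evaluated at $\tilde Y_t$. For $v\le\bar v$, (12) and (13) give, uniformly in $\nu$ and $x$,
$$
\mathcal G_v(\nu)=k+o(1),\qquad\mathcal E_v(\pi)=(1-\alpha)^2k+o(1),\qquad\mathcal E_v(\delta_x)=(1-\alpha)^2k+\beta^2p\,\frac{\xi_v}{\zeta_v}+o(1).
$$
Fix $\bar v$ so small that $\sup_{v\le T}\mathcal E_v(\pi)/\mathcal G_v(\pi)<\mathtt M^2$. This is possible because $s_\pi=g$ for $v>\bar v$.

Now let $\nu_N=(1-\theta)\pi+\theta\pi^N$. By the conditional Jensen inequality,
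$$
\mathcal E_v(\nu_N)\le(1-\theta)\mathcal E_v(\pi)+\theta\int\mathcal E_v(\delta_x)\,\pi^N(\mathrm dx).
$$
By (11), there is $\underline v>0$, independent of $N$, such that $s_{\nu_N}$ satisfies A2 for $v\le\underline v$.

For $v\in[\underline v,T]$, we use the weak convergence $\nu_N\to\pi$. The density of $\tilde Y_t$ and the field $s_{\nu_N}$ converge to their counterparts for $\pi$, uniformly in $v$ and locally uniformly in $y$. The densities have uniform Gaussian tails, and the fields have uniform linear growth. Hence $\mathcal E_v(\nu_N)/\mathcal G_v(\nu_N)\to\mathcal E_v(\pi)/\mathcal G_v(\pi)$ uniformly on this interval. So A2 holds at all times once $N$ is large. ∎

## C Proof of Theorem 5

Let $j=\min(p,\lfloor(1-\eta)\kappa k\rfloor)$. We steer $j$ tangential coordinates towards finer and finer lattices, and clip the steering whenever A3 requires it. Put
$$
\alpha=1-\frac\kappa c,\qquad w=\frac\lambda{\lambda-2\kappa},\qquad\vartheta^2=\mathtt M^2-(1-\alpha)^2=\frac{\kappa\lambda}{c^2w},\qquad\eta_i=1-\frac{i\eta}5 .
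$$
The constants $C,c_0,c_1$ and the small parameters $\epsilon,\gamma$ below depend only on $(\lambda,\mathtt M,\eta)$. Again $g=\nabla\log\rho_v$.

### C.1 Construction

By Lemma A.1, each $x\in\mathcal M$ has an open neighborhood $U\subset\mathbb R^d$ on which, for all small $v$,
$$
|vg+\mathbf n|\le\epsilon\sqrt v,\qquad|P_x\mathbf n|\le\epsilon|\mathbf n|,\qquad\mathrm{tr}\,\nabla\mathbf n\ge k-\epsilon. \tag{14}
$$
We may also assume that $P_x$ is bi-Lipschitz on $\mathcal M\cap U$. Cover $\mathcal M$ by finitely many such balls with $\pi$-null boundaries, and remove from each the closures of the earlier ones. This gives disjoint open sets $U$ of total $\pi$-mass one, on which (14) holds for $v\le\bar v$. For each $U$, identify the range of $P_x$ with $\mathbb R^p$, and let $\Pi$ be the orthogonal projection onto its first $j$ coordinates.

We use the time $\tau=\log(\bar v/v)$, cut into blocks $[n\Lambda,(n+1)\Lambda)$ of length $\Lambda\ge1$. Let $h_n=(\lambda\bar ve^{-n\Lambda})^{1/2}$. In block $n$, let $\sigma(y)$ be $\Pi y$ minus a nearest point of $h_n\mathbb Z^j$. For $y\in U$, set
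$$
s=\alpha g+\mathrm{clip}_r\Big(-\frac\sigma{cv}-\alpha\Pi g\Big),\qquad r=(\vartheta|g|-|\Pi g|)_+,
$$
where $\mathrm{clip}_r$ is the projection onto the centered ball of radius $r$. Outside the sets $U$, and for $v>\bar v$, put $s=g$.

The clipped vector lies in the range of $\Pi$. Therefore
$$
|s-g|^2\le(1-\alpha)^2|g|^2+2r|\Pi g|+r^2\le\mathtt M^2|g|^2,
$$
and A3 holds.

### C.2 Clipping is rare

While $Y\in U$, put $R=|\mathbf n(Y)|^2/v$ and $S=|\sigma(Y)|^2/v$. Since $2c\alpha-1=\lambda/w$, Itô's formula and (14) give
$$
\mathrm dR\ge\big(\lambda k-\lambda R/w-C\epsilon(R+k)\big)\mathrm d\tau+\mathrm dK,\qquad\mathrm d\langle K\rangle=4\lambda R\,\mathrm d\tau,
$$
where $K$ is a local martingale.

For small $\epsilon$ and $\gamma$, the drift of $e^{-\gamma R}$ is at most $-c_1ke^{-\gamma R}$ on $\{R\le\eta_1wk\}$. For all values of $R$, it is therefore at most
$$
-c_1ke^{-\gamma R}+Cke^{-\gamma\eta_1wk}. \tag{15}
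$$

Let $\tau_\star=\gamma w/c_1$ and assume $\Lambda\ge\tau_\star$. For $n\ge1$, condition on the past at time $n\Lambda-\tau_\star$, and kill the process as soon as it is outside $U$. By (15), the expectation of $e^{-\gamma R}$ at time $n\Lambda$ is at most $Ce^{-\gamma\eta_1wk}$. By (15) and optional stopping, the probability that $R\le\eta_2wk$ at some time in block $n$, before killing, is at most $Ck\Lambda e^{-\gamma\eta wk/5}$.

By (14), there is no clipping when $\sqrt S\le c\vartheta\sqrt R-C\epsilon(\sqrt R+1)$. For small $\epsilon$, this holds whenever
$$
R\ge\eta_2wk\qquad\text{and}\qquad S\le\eta_3\kappa\lambda k. \tag{16}
$$
As long as (16) holds, $\Pi Y$ has drift $-\sigma/v$. The squared distance to a lattice has only concave kinks, so the Itô–Tanaka formula gives
$$
\mathrm dS\le(\lambda j-S)\,\mathrm d\tau+\mathrm dK',\qquad\mathrm d\langle K'\rangle=4\lambda S\,\mathrm d\tau .
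$$

At the start of the block $S\le\lambda j/4$, and $\lambda j\le\eta_5\kappa\lambda k$. For small $\gamma$, the drift of $e^{\gamma S}$ is nonpositive on $\{S\ge\eta_4\kappa\lambda k\}$, and hence always at most $Cke^{\gamma\eta_4\kappa\lambda k}$. By optional stopping, the probability that the second condition in (16) is the first to fail in the block is at most $Ck\Lambda e^{-\gamma\eta\kappa\lambda k/5}$.

Call block $n$ *bad* if $Y$ stays in $U$ during $[n\Lambda-\tau_\star,(n+1)\Lambda]$ and (16) fails in the block. Given the past at time $(n-1)\Lambda$, this has probability at most
$$
\phi=Ck\Lambda e^{-c_0k}.
$$
Apply the martingale law of large numbers to even and odd blocks separately. It shows that the upper frequency of bad blocks is almost surely at most $\phi$.

### C.3 Covering the output

We work on the event $Y_T\in U$, so that the path stays in $U$ from some time on. Let $Y^{(n)}$ be the position at the start of block $n$, and let $z_n\in h_n\mathbb Z^p$ be a lattice point nearest to $P_xY^{(n)}$. Let $D_n$ be the least positive integer with $|z_{n+1}-z_n|_\infty\le D_nh_n$.

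By Cauchy–Schwarz, the first bound in (6), and the law of large numbers for the Brownian increments,
$$
\sum_{m<n}|Y^{(m+1)}-Y^{(m)}|^2/h_m^2\le Cd\Lambda n
$$
for all large $n$. Hence $\sum_{m<n}D_m\le\bar Dn$, where $\bar D=C\sqrt{d\Lambda}$.

Given $z_n$ and $D_n$, each coordinate of $z_{n+1}$ has at most $3D_ne^{\Lambda/2}$ possible values. If $n$ is large and block $n$ is not bad, then $\Pi Y^{(n+1)}$ lies within $\sqrt{\kappa k}\,h_{n+1}$ of $h_n\mathbb Z^j$. In that case each of the first $j$ coordinates has at most $CkD_n$ possible values.

There are at most $(e\bar D)^n$ sequences $(D_m)_{m<n}$ with sum at most $\bar Dn$, and each satisfies $\prod_mD_m\le\bar D^n$. There are at most $2^n$ patterns of bad blocks, and eventually at most $2\phi n$ of the first $n$ blocks are bad. So, once a finite initial segment of $(z_m)$ is fixed, $z_n$ eventually belongs to a deterministic set of cardinality at most
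$$
\exp\Big(n\Big[\frac\Lambda2(p-j+2p\phi)+Cp\log(Cd\Lambda)\Big]\Big).
$$

By (6), $|P_xY_T-z_n|\le nh_n$ for all large $n$, and $\log(1/h_n)\sim n\Lambda/2$. There are countably many initial segments, and $P_x$ is bi-Lipschitz on $\mathcal M\cap U$. It follows that the restriction of $\hat\pi$ to the union of the sets $U$ is carried by a Borel set $E$ with
$$
\dim_HE\le p-j+2p\phi+Cp\log(Cd\Lambda)/\Lambda .
$$
The choice $\Lambda=(1+\tau_\star)e^{c_0k/2}$ gives the stated dimension bound.

### C.4 Conclusion

Take $\bar v=4^{-m}T$. The sampler is exact down to this noise level, so (5) gives $\mathbf W_1(\hat\pi,\pi)\to0$ as $m\to\infty$. The sets $U$ are open and have total $\pi$-mass one, so $\hat\pi(E)\to1$ as well.

It remains to make $s$ continuous. Write $s=g+|g|\psi$, with $\psi$ Borel and $|\psi|\le\mathtt M$. On the initial time interval and on each block, approximate $\psi$ by a continuous field that is compactly supported in the interior and bounded by $\mathtt M$. We can do this so that the resulting field $\psi'$ makes
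$$
\mathbb E\int_0^T\big(|g|^2|\psi-\psi'|^2\big)(v,Y_t)\,\mathrm dt
$$
as small as we wish. Then $s'=g+|g|\psi'$ is continuous and satisfies A3. By Girsanov's theorem and Pinsker's inequality, the distribution it generates is arbitrarily close to $\hat\pi$ in total variation. Both distributions live on the compact set $\mathcal M$, so they are also close in $\mathbf W_1$. ∎
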